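\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\hD}{\hat D}
\newcommand{\cn}[1]{|#1|_{\mathrm c}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Cov}{Cov}

\title{When Do Flow Matching Models Generalize Exactly\\ on Curved Data Manifolds?}
\author{Claude}
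\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Flow Matching model that minimizes its training loss over all velocity fields returns copies of its training points. One hopes that a model of limited capacity returns new points that still lie on the data manifold. We prove this for an explicit model and locate the capacity at which it fails. The model fits a polynomial denoiser of degree $m$ to $N$ samples by least squares, with vanishing weight decay, and generates by solving the flow ODE. The data have a $\beta$-smooth density on an unknown compact manifold of dimension $k\ge2$. If the manifold is algebraic and $m$ is polynomially smaller than $N^{1/k}$, the law generated at time $t=1$ is within $N^{o(1)}(m^{-\beta}+\sqrt{m^k/N})$ of the data law in \emph{total variation}. Generated samples therefore lie \emph{exactly} on the manifold with probability tending to one, and a suitable degree attains the minimax exponent of density estimation on a known manifold. For every smooth manifold, the same bound holds along the probability path up to time $1-N^{-A}$, for any fixed $A$. If $m$ is polynomially larger than $N^{1/k}$, the same model outputs an exact training point with probability tending to one. Finally, for general networks with $p$ parameters, we show that the dimensions lost to memorization, summed over the training set, are at most $p$.
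\end{abstract}

\section{Introduction}

Under the manifold hypothesis, data in a high-dimensional space occupy a set of much lower dimension. A generative model sees finitely many points of this set, and it is asked to do two things that pull in opposite directions. Its samples should stay on the set, and they should not be the points it has seen.

Gao and Li \cite{gaoli} studied this tension for \emph{Flow Matching models} \cite{lipman,liu}. They showed that the optimal velocity field of a finite training set memorizes it. For suboptimal fields, they replaced the data manifold by the linear span of the samples and built that span into the network. In their analysis the off-subspace component decays to a nonzero limit, and the subspace component is compared with the memorizing flow by a Gr\"onwall estimate. Three questions remain. Can a trained model stay on a \emph{curved} structure that it is not told about? Do its new samples follow the \emph{population} law? At what capacity does it start to copy?

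We answer all three for least-squares Flow Matching with polynomial features. The error is measured in total variation at the terminal time, which detects both kinds of failure. The empirical law is at distance one from the data law, because it is atomic. A law that misses the manifold by any positive amount is also at distance one. For this second reason, total variation is usually set aside under the manifold hypothesis \cite{debortoli}.

The mechanism is a nonlinear form of the sample data subspace. As $t\to1$, the loss forces the denoiser to fix every training point. A polynomial map that fixes enough points of an algebraic manifold fixes all of it. The denoiser then cannot contract along the manifold, and it can lower the loss only by contracting in the normal directions. Once the degree is high enough to separate the training points, it contracts in all directions and the model copies.

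The paper makes three contributions.

\begin{itemize}
\item \textbf{Exact generalization with the minimax exponent.} For degrees below $N^{1/k}$, the generated law converges in total variation to a singular data law on an unknown algebraic manifold (Theorem~\ref{thm:gen}). The sampler is the deterministic ODE, with no early stopping, no projection and no Lipschitz constraint in training. On general smooth manifolds, the same bound holds down to every polynomially small noise level.

\item \textbf{A sharp transition to memorization.} For degrees above $N^{1/k}$, the generated law approaches the empirical law in total variation (Theorem~\ref{thm:mem}). The critical exponent depends on the intrinsic dimension only.

\item \textbf{A bound on memorization for general networks.} For common architectures with $p$ parameters, whatever the weights, the fixed-point set of the terminal denoiser loses at most $p$ dimensions in total at the training points (Theorem~\ref{thm:net}).
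\end{itemize}

\section{Related Works}

We review work on memorization, on low-dimensional data, and on recovering algebraic sets.

\paragraph{Memorization and generalization in generative models.}
Memorization by the exact empirical field is analyzed in \cite{pidstrigach,gaoli,biroli,wan}. The transition for trained models has been studied in solvable high-dimensional settings, as a function of training time \cite{bonnaire,latourelle} or model size \cite{buchanan}. In the lazy regime of \cite{latourelle}, the law generated before memorization is asymptotically Gaussian. Ross et al.\ \cite{ross} and Achilli et al.\ \cite{achilli} describe memorization as a loss of local dimension, which is the view taken in Theorem~\ref{thm:net}.

\paragraph{Guarantees on low-dimensional structures.}
Chen et al.\ \cite{chen} treat linear subspaces. On curved manifolds, Wasserstein rates are known for diffusion models \cite{tang,azangulov} and for Flow Matching \cite{kumar,chakraborty}. Of the last two works, the first constrains the Lipschitz constant of the learned field, and the second avoids this by sampling with an SDE. Minimax rates in total variation are known for laws with a Lebesgue density \cite{zhang,cai}. Closest in aim is the work of Shen, Hsieh and He \cite{shen}. They show that coarse scores produce novel samples near a smooth manifold, approaching a different law whose density is comparable to that of the data. To our knowledge, no earlier result shows that a trained flow or diffusion model converges in total variation to a law on an unknown curved manifold.

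\paragraph{Learning algebraic sets.}
It is known that finitely many generic samples determine the equations of a variety \cite{breiding,pauwels}. Our model does not compute these equations, and the work lies in showing that its flow reaches their zero set with the right law. We use the tangential Markov inequality of Bos, Levenberg, Milman and Taylor \cite{blmt}. The dimension count behind Theorem~\ref{thm:net} is of the type used by Sontag \cite{sontag}.

\paragraph{Notations.}
We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix or tensor, and $\nabla h$ for the Jacobian of $h$. The total variation distance is $\TV(\mu,\nu)=\sup_S|\mu(S)-\nu(S)|$. Throughout, $Z\sim\mathcal N(0,I_d)$ is independent of everything else, and $\sigma=1-t$.

\section{Preliminaries}

This section fixes the probability path and the assumptions on the data.

\subsection{Flow Matching Models}

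For a compactly supported law $\mu$ and $X\sim\mu$, the optimal transport path is $X_t=tX+\sigma Z$. We denote its law and its density by $p_t^\mu$. It is generated by the optimal velocity field \cite{lipman,liu}
\[
v_t^\mu(x)=\frac{D_t^\mu(x)-x}{\sigma},\qquad D_t^\mu(x)=\E[X\mid X_t=x].
\]
Differentiating the Gaussian kernel gives
\begin{equation}\label{eq:tweedie}
\nabla D_t^\mu(x)=\frac{t}{\sigma^2}\Cov(X\mid X_t=x),\qquad
\nabla\log p_t^\mu(x)=-\frac1\sigma\E[Z\mid X_t=x].
\end{equation}
Let $y^1,\dots,y^N$ be the training points and $P_N$ their empirical law. For a velocity field of the form $(h(x)-x)/\sigma$, the Conditional Flow Matching loss at time $t$ equals
\[
\mathcal L_t(h)=\frac1{N\sigma^2}\sum_{i=1}^N\E\,|h(ty^i+\sigma Z)-y^i|^2 .
\]
We call $h$ the denoiser. This parametrization, with this loss, is used in practice \cite{lihe}. The unrestricted minimizer is $D_t^{P_N}$, which gives the memorizing field of \cite{gaoli}.

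\subsection{Data Manifolds}

Let $M\subset\R^d$ be a compact $C^\infty$ submanifold without boundary, of dimension $k\ge2$, not necessarily connected. The training points are drawn independently from $P=f\,\mathrm{vol}_M$. The density $f$ is continuous, positive, and in the Sobolev space $H^\beta(M)$ for some $\beta>0$. We write $\Pi(y)$ and $\Pi^\perp(y)$ for the orthogonal projections onto the tangent and normal spaces at $y\in M$.

\begin{definition}[Algebraic manifold]\label{def:alg}
The manifold $M$ is \emph{algebraic} if there are polynomials $F_1,\dots,F_L$ that vanish on $M$ and whose gradients span the normal space at every point of $M$.
\end{definition}

Examples are spheres, products of spheres, orthogonal groups, Stiefel manifolds, and all compact regular level sets of polynomial constraints. The model is given neither $M$ nor the $F_l$.

\section{The Trained Velocity Field}

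We define the model, identify the set that replaces the sample data subspace, and state the two sides of the transition. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Polynomial Flow Matching and the Sample Data Variety}

Fix $\kappa>0$ and $a\ge2+2\kappa$, and set
\[
m=\lceil N^\kappa\rceil,\qquad \lambda=N^{-a},\qquad R=\log N,\qquad K=[-R,R]^d .
\]
Let $\clip$ be the nearest-point map onto $K$, and let $T_n$ be the Chebyshev polynomials.

\begin{definition}[Polynomial Flow Matching]
Let $\cP_m$ be the space of maps
\[
h(x)=\sum_{\alpha_1+\dots+\alpha_d\le m}\theta_\alpha\prod_{j=1}^dT_{\alpha_j}\big(\clip(x)_j/R\big),\qquad\theta_\alpha\in\R^d,
\]
with coefficient norm $\cn h^2=\sum_\alpha|\theta_\alpha|^2$. For $t\in[0,1)$, the trained denoiser and velocity field are
\[
\hD_t=\mathop{\mathrm{argmin}}_{h\in\cP_m}\big\{\mathcal L_t(h)+\lambda\cn h^2\big\},\qquad
\hat v_t(x)=\frac{\hD_t(x)-x}{1-t}.
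\]
Let $x_t$ solve $\dot x_t=\hat v_t(x_t)$ with $x_0\sim\mathcal N(0,I_d)$, and let $Q_t$ be its law given the training set. The generated sample is $x_1=\lim_{t\to1}x_t$, with law $Q_1$. If the limit does not exist, $x_1$ is a failure symbol outside $\R^d$.
\end{definition}

On $K$, the elements of $\cP_m$ are exactly the polynomial maps of degree at most $m$. Training is one ridge regression for each time. The field $\hat v_t$ is continuous in $t$ and globally Lipschitz in $x$, locally uniformly in $t<1$, so the flow exists on $[0,1)$.

\begin{definition}[Sample data variety]
The \emph{sample data variety} $\cV_m$ is the common zero set of all polynomials of degree at most $m$ that vanish at $y^1,\dots,y^N$.
\end{definition}

The set $\cV_1$ is the affine span of the training points, which is the affine version of the sample data subspace of \cite{gaoli}. As $m$ grows, $\cV_m$ shrinks to the training set.

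\begin{proposition}[The terminal denoiser fixes the sample data variety]\label{prop:variety}
Suppose that $M$ lies in the interior of $K$.
\begin{enumerate}
\item[(i)] For every $x\in\cV_m\cap K$, we have $\hD_t(x)-x=O(1-t)$ as $t\to1$.
\item[(ii)] If $\cV_m=\R^d$, then $Q_1(M)=0$.
\end{enumerate}
\end{proposition}

Part (i) does not say that the flow reaches $\cV_m$, since the variety might repel trajectories and the denoiser might have other fixed points. The next theorem settles this.

\subsection{Generalization below the Critical Degree}

\begin{theorem}[Generalization in total variation]\label{thm:gen}
Suppose that $\kappa<1/k$. Fix $\gamma,A>0$ and put
\[
\varepsilon_N=N^\gamma\Big(m^{-\beta}+\sqrt{m^k/N}\Big).
\]
The following hold for all sufficiently large $N$, with expectations taken over the training set.
\begin{enumerate}
\item[(i)] For every smooth $M$, \ $\E\sup_{0\le t\le1-N^{-A}}\TV(Q_t,p_t^P)\le\varepsilon_N$.
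\item[(ii)] If $M$ is algebraic, then \ $\E\,\TV(Q_1,P)\le\varepsilon_N$.
\end{enumerate}
\end{theorem}

Several points help in reading this result.

\begin{itemize}
\item In case (ii), with probability at least $1-\varepsilon_N$, the trajectory converges and its limit satisfies every defining equation of $M$ exactly.

\item The choice $\kappa=1/(2\beta+k)$ gives the rate $N^{-\beta/(2\beta+k)+\gamma}$. Up to $\gamma$, this is the classical minimax rate for estimating a $\beta$-smooth density in $L^1$ on a \emph{known} $k$-dimensional domain; see \cite{yangbarron}.

\item The rate in (i) does not depend on $A$. On any smooth manifold, a sample taken at $t=1-N^{-A}$ lies within $N^{-A}\log N$ of $M$ with high probability, while the training points are typically $N^{-1/k}$ apart.

\item Some algebraic hypothesis is needed in (ii). Let $M$ be connected, real analytic, and contained in no algebraic hypersurface. Every nonzero polynomial then has a $P$-null zero set, so $\cV_m=\R^d$ almost surely once $N\ge\binom{m+d}d$. Proposition~\ref{prop:variety} gives $\TV(Q_1,P)=1$.

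\item The theorem concerns fixed $M$ and $f$ as $N\to\infty$. The exponents do not involve $d$, but the required size of $N$ may.
\end{itemize}

\subsection{Memorization above the Critical Degree}

\begin{theorem}[Memorization in total variation]\label{thm:mem}
Suppose that $\kappa>1/k$, and fix $\gamma,A>0$. For every smooth $M$ and all sufficiently large $N$,
\[
\E\sup_{0\le t\le1-N^{-A}}\TV(Q_t,p_t^{P_N})+\E\,\TV(Q_1,P_N)\le N^\gamma\Big(\sqrt{N/m^k}+N^{-1}\Big).
\]
\end{theorem}

The points within distance $N^{-1/k-\gamma}$ of the training set have $P$-measure $O(N^{-k\gamma})$. The two theorems therefore have the following immediate consequence.

\begin{corollary}[Sharp transition]
Let $M$ be algebraic and $\gamma>0$. With probability tending to one:
\begin{enumerate}
\item[(i)] if $\kappa<1/k$, then $x_1\in M$ and $\min_i|x_1-y^i|>N^{-1/k-\gamma}$;
\item[(ii)] if $\kappa>1/k$, then $x_1\in\{y^1,\dots,y^N\}$.
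\end{enumerate}
\end{corollary}

The model has of order $m^d$ parameters at each time. For $1/d<\kappa<1/k$ it has far more parameters than samples, and it still generalizes with a weight decay as small as any fixed power of $1/N$. What matters is the dimension of $\cP_m$ restricted to $M$, which is of order $m^k$ when $M$ is algebraic.

\section{General Network Velocity Fields}

The link between capacity and fixed points extends beyond polynomials. Let $D_\theta\colon\R^d\times[0,1]\to\R^d$ be a continuous denoiser for each $\theta\in\R^p$, with velocity field $(D_\theta(x,t)-x)/(1-t)$. Assume that $(\theta,x)\mapsto D_\theta(x,1)$ is definable in the o-minimal structure $\R_{\mathrm{an,exp}}$ \cite{vdm}. This covers finite networks built from arithmetic operations, ReLU, sigmoid, SiLU, softmax attention and layer normalization. Put
\[
\cF_\theta=\{x\colon D_\theta(x,1)=x\},
\]
and write $\dim_y$ for the local dimension of a set at $y$.

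\begin{theorem}[Each lost dimension costs one parameter]\label{thm:net}
Suppose that $M$ is real analytic.
\begin{enumerate}
\item[(i)] Every trajectory that converges as $t\to1$ has its limit in $\cF_\theta$. If $\int_0^1\mathcal L_t(D_\theta(\cdot,t))\dif t<\infty$, then every training point lies in $\cF_\theta$.
\item[(ii)] Almost surely, for all $\theta\in\R^p$ simultaneously,
\[
\sum_{i\colon y^i\in\cF_\theta}\big(k-\dim_{y^i}(\cF_\theta\cap M)\big)\le p .
\]
\end{enumerate}
\end{theorem}

A training point that attracts a neighborhood under the terminal dynamics $\dot x=D_\theta(x,1)-x$ is isolated in $\cF_\theta$, so there are at most $p/k$ such points. If the loss is finite, then near all but $p$ training points the network fixes a $k$-dimensional piece of $M$. The theorem needs no assumption on the optimizer or the size of the weights. Unlike Theorem~\ref{thm:gen}, it does not determine the generated law.

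\section{Conclusion}

Least-squares Flow Matching with polynomial features generalizes below degree $N^{1/k}$ and memorizes above it. In the first regime it recovers a singular law on an unknown algebraic manifold in total variation, with the exponent available to an estimator that knows the manifold. The sample data variety takes the place of the sample data subspace. We have not treated the window $m=N^{1/k+o(1)}$, curves, manifolds with boundary, or numerical integration of the ODE. A total variation guarantee for networks that learn their features also remains open.

\paragraph{Roadmap.} There are two appendices.
\begin{itemize}
\item Appendix~\ref{app:tools} sets the conventions and collects the analytic tools.
\item Appendix~\ref{app:proofs} proves the results. Up to time $1-N^{-A}$ we compare probability paths. After that time we follow individual trajectories.
\end{itemize}

\appendix

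\section{Analytic Tools}\label{app:tools}

\subsection{Conventions}

Fix $\delta$ with $0<4\delta<\min\{\kappa,|\kappa-1/k|\}$. It is chosen small in terms of $\gamma$ at the end. We use four scales around the resolution $1/m$:
\[
r_0=N^{-2\delta}/m,\qquad r_-=N^{-\delta}/m,\qquad r_+=N^{\delta}/m,\qquad r_*=N^{2\delta}/m .
\]
Constants $C,c$, and those implied by $\lesssim$, may depend on $M,f,\beta,\kappa,a,\delta,A$. They never depend on $N$, $t$ or the training set. Constants $C_j$ may also depend on a derivative order $j$, but the exponent in a factor $N^C$ may not.

We write $U\lesssim V+N^{-\infty}B$ if for every $b$ there is a $C$ with $U\le C(V+N^{-b}B)$. A quantity is \emph{negligible} if it is $\lesssim N^{-\infty}$. The event $|Z|>R/4$ contributes a negligible amount to the expectation of anything bounded by $N^C(1+|Z|)^C$.

We always take $N$ large, so that in particular the $3$-neighborhood of $\conv(M\cup\{0\})$ lies in $K/4$. For a law $\mu$ on $M$, we write $\|\cdot\|_{\mu,t}$ for the norm of $L^2(p_t^\mu)$. Covariant derivatives on $M$ are denoted by $\nabla_M$, and $\|\cdot\|_2,\|\cdot\|_\infty$ are the norms of $L^2(M),L^\infty(M)$.

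\subsection{Polynomial Inequalities}

\begin{lemma}[Bernstein and Jackson estimates]\label{lem:poly}
\leavevmode
\begin{enumerate}
\item[(a)] Every $h\in\cP_m$ satisfies
\[
\cn h\le2^{d/2}\sup_K|h|,\qquad \sup_{\R^d}|h|+\Lip(h)\le N^C\cn h,\qquad \sup_{K/2}|\nabla^jh|\le C_jm^jN^C\cn h .
\]
\item[(b)] Suppose that $\sup_K|\nabla^jg|\le C_jN^C(N^{-\delta/2}m)^j$ for all $j\ge0$. Then there is a polynomial $h$ of degree at most $m/2$ for which $\|h-g\|_{C^1(K)}$ is negligible.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) There are at most $(m+1)^d$ features. They are orthogonal under the product arcsine law on $K$, with squared norms at least $2^{-d}$. The identity $T_n(\cos\phi)=\cos n\phi$ gives $|T_n|\le1$ and $|T_n'|\le n^2$ on $[-1,1]$, and $|T_n^{(j)}|\le C_jn^j$ on $[-\frac12,\frac12]$. The three bounds follow.

(b) Integrate by parts $j$ times in the cosine series of $g(R\cos\phi_1,\dots,R\cos\phi_d)$. This bounds a Chebyshev coefficient of total degree $n\ge1$ by $C_jN^C(RN^{-\delta/2}m/n)^j$. For $j>d+2$, the terms of degree above $m/2$ therefore have total $C^1(K)$ norm at most $C_jN^Cm^{d+2}(RN^{-\delta/2})^j$. Since $j$ is arbitrary, this is negligible.
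\end{proof}

Call a vector-valued function $q$ on $M$ \emph{$B$-tame} if $\|q\|_{C^j(M)}\le C_jm^jN^CB$ for all $j$. By Lemma~\ref{lem:poly}(a), the function $y\mapsto h(ty+\sigma z)$ is $\cn h$-tame whenever $h\in\cP_m$ and $|z|\le R/4$.

When $\kappa<1/k$, let $\cE$ be the event that every geodesic ball of radius $r_0$ contains at least $cNr_0^k$ training points. We have $Nr_0^k\gtrsim N^{2\delta k}$. For small $c$, Chernoff's bound applied to the balls of radius $r_0/2$ around an $r_0/2$-net shows that $\cE$ fails with negligible probability.

\begin{lemma}[Inverse and sampling inequalities]\label{lem:inverse}
Let $q$ be $B$-tame.
\begin{enumerate}
\item[(a)] For each fixed $j$ and $p\in\{2,\infty\}$, \ $r_-^j\|\nabla_M^jq\|_p\lesssim\|q\|_p+N^{-\infty}B$.
\item[(b)] If $\kappa<1/k$, then on $\cE$,
\[
\|q\|_\infty\lesssim\max_i|q(y^i)|+N^{-\infty}B,\qquad
\|q\|_2^2\lesssim\frac1N\sum_i|q(y^i)|^2+N^{-\infty}B^2 .
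\]
\item[(c)] For every law $\mu$ on $M$, every $t<1$ and every $h\in\cP_m$,
\[
\|\nabla h\|_{\mu,t}\lesssim\Big(\frac1{r_-}+\frac R\sigma\Big)\|h\|_{\mu,t}+N^{-\infty}\cn h .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $j<J$ and $r\le1$, the interpolation inequality on a compact manifold gives $r^j\|\nabla_M^jq\|_p\le C_J(\|q\|_p+r^J\|q\|_{C^J})$. Take $r=r_-$ and note that $(r_-m)^J=N^{-\delta J}$, with $J$ arbitrary.

(b) This is the usual Marcinkiewicz--Zygmund argument. If $y^i$ lies in the geodesic ball $B_M(y,r_0)$, then
\[
|q(y)|\le|q(y^i)|+r_0\sup_{B_M(y,r_0)}|\nabla_Mq| .
\]
By (a), the last term is $\lesssim N^{-\delta}\|q\|_\infty+N^{-\infty}B$. Absorbing it gives the first bound.

For the second, square the display, average over the training points in the ball, and integrate over $y$. On $\cE$, the first term contributes at most $CN^{-1}\sum_i|q(y^i)|^2$. The rescaled Sobolev embedding gives
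\[
r_0^2\sup_{B_M(y,r_0)}|\nabla_Mq|^2\le Cr_0^{-k}\sum_{j=1}^{k+1}r_0^{2j}\int_{B_M(y,2r_0)}|\nabla_M^jq|^2 .
\]
By (a), the integral of this over $y$ is $\lesssim N^{-2\delta}\|q\|_2^2+N^{-\infty}B^2$, which can again be absorbed.

(c) It suffices to treat a point mass at $y\in M$. Let $r=\min\{r_-,\sigma/R\}$ and $|x-ty|\le\sigma R/4$. The Euclidean ball $B(x,r)$ lies in $K/2$. Taylor's formula and the equivalence of norms on polynomials of degree below $J$ give
\[
|\nabla h(x)|^2\le C_Jr^{-2-d}\int_{B(x,r)}|h|^2+C_Jr^{2J-2}\sup_{K/2}|\nabla^Jh|^2 .
\]
The last term is at most $C_JN^{C-2\delta(J-1)}\cn h^2$. The density of $\mathcal N(ty,\sigma^2I)$ varies by a bounded factor on $B(x,r)$. Integrate over $x$ against this density, and use the Lipschitz bound of Lemma~\ref{lem:poly}(a) on the remaining region.
\end{proof}

The negligible errors above are harmless while $\sigma\ge N^{-A}$, but not as $\sigma\to0$. There we need an inequality with no error term.

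\begin{theorem}[Tangential Markov inequality \cite{blmt}]\label{thm:blmt}
Let $M\subset\R^d$ be a compact smooth submanifold without boundary, contained in a real algebraic set of the same dimension. There is a constant $C_M$ such that $\|\nabla_Mq\|_\infty\le C_M\deg(q)\|q\|_\infty$ for every polynomial $q$.
\end{theorem}

This applies under Definition~\ref{def:alg}. By the implicit function theorem, $M$ is open and closed in $\{F_1=\dots=F_L=0\}$. It is therefore semialgebraic, and its Zariski closure has dimension $k$.

\subsection{Total Variation along the Flow}

The next estimate is the transport inequality used in \cite{huang}. We include its short proof.

\begin{lemma}[Comparison of probability paths]\label{lem:tv}
Let $\mu$ be a law on $M$, let $e_t=\hD_t-D_t^\mu$, and let $T<1$. Then
\[
\TV(Q_T,p_T^\mu)\le\sqrt d\int_0^T\Big(\frac{\|\nabla e_t\|_{L^1(p_t^\mu)}}\sigma+\frac{\|e_t\|_{\mu,t}}{\sigma^2}\Big)\dif t .
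\]
\end{lemma}

\begin{proof}
Let $\varphi\colon\R^d\to[0,1]$ be Lipschitz, and let $u_t$ be its composition with the learned flow from time $t$ to time $T$. Then $u$ is locally Lipschitz with bounded spatial gradient, and $\partial_tu+\hat v\cdot\nabla u=0$ almost everywhere. The density $p_t^\mu$ has Gaussian tails and solves the continuity equation with velocity $v^\mu_t$. Hence
\[
\int\varphi\dif p_T^\mu-\int\varphi\dif Q_T
=\int_0^T\!\!\int\nabla u_t\cdot(v_t^\mu-\hat v_t)\,p_t^\mu\dif x\dif t
=\int_0^T\frac1\sigma\int u_t\,\mathrm{div}(p_t^\mu e_t)\dif x\dif t .
\]
Now use $0\le u\le1$ and $|\mathrm{div}\,e_t|\le\sqrt d\,|\nabla e_t|$, together with the bound $\|\nabla\log p_t^\mu\|_{\mu,t}\le\sqrt d/\sigma$ from \eqref{eq:tweedie}. Take the supremum over $\varphi$.
\end{proof}

\section{Proofs to Theorems}\label{app:proofs}

\subsection{The Sample Data Variety}

The map $\clip$ belongs to $\cP_m$, and $|\clip(ty+\sigma Z)-y|\le\sigma|Z-y|$ for $y\in M$. Comparing the minimizer with it gives, for all $t<1$,
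\begin{equation}\label{eq:apriori}
\mathcal L_t(\hD_t)\le C,\qquad\cn{\hD_t}\le CN^{a/2}.
\end{equation}
By the triangle inequality and Lemma~\ref{lem:poly}(a), it follows that
\begin{equation}\label{eq:fix}
|\hD_t(y^i)-y^i|\le\sigma\sqrt{N\mathcal L_t(\hD_t)}+\sigma\Lip(\hD_t)\,\E|Z-y^i|\le\sigma N^C .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:variety}]
(i) On polynomials of degree at most $m$, evaluation at $x\in\cV_m$ vanishes on the common kernel of the evaluations at the $y^i$. It is therefore a linear combination of them. Apply this to the coordinates of $\hD_t-\mathrm{id}$ and use \eqref{eq:fix}.

(ii) Now the values at the $y^i$ determine a polynomial of degree at most $m$. By \eqref{eq:fix}, the field $\hat v_t$ is Lipschitz on $K$ uniformly in $t<1$. A trajectory converging to a point of $M$ stays in $K$ after time $1-1/n$, for some integer $n$. On such trajectories, Gr\"onwall's inequality shows that $x_{1-1/n}$ is a Lipschitz function of $x_1$. Since $M$ is Lebesgue-null and $Q_{1-1/n}$ has a density, these trajectories have probability zero.
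\end{proof}

\subsection{Approximation of the Optimal Denoiser}

We first smooth the density at scale $r_+$. Let $\Delta$ be the Laplace--Beltrami operator of $M$. Let $(\phi_n)$ be an orthonormal basis of $L^2(M)$ with $-\Delta\phi_n=\Lambda_n\phi_n$. Fix an integer $J\ge(\beta+1)/2$ and put
\[
\tilde f=f-(1-e^{r_+^2\Delta})^Jf,\qquad\tilde P=\tilde f\,\mathrm{vol}_M .
\]
Then $\int\tilde f=1$, and $\tilde f\to f$ uniformly, so $c\le\tilde f\le C$. The function $\tilde f$ is a linear combination of $e^{lr_+^2\Delta}f$ for $1\le l\le J$. The standard derivative bounds for the heat semigroup thus give $\|\tilde f\|_{C^j}\le C_jr_+^{-j}$.

For a signed measure $\nu$ on $M$ and $0<r\le1$, define
\[
[\nu]_r^2=\sum_n(1+r^2\Lambda_n)^{-k}\nu(\phi_n)^2 .
\]
By the Cauchy--Schwarz inequality, every smooth $\psi$ satisfies
\begin{equation}\label{eq:dual}
|\nu(\psi)|\le C[\nu]_r\sum_{j=0}^kr^j\|\nabla_M^j\psi\|_2 .
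\end{equation}
We also have
\begin{equation}\label{eq:nu}
\TV(P,\tilde P)\lesssim r_+^\beta,\qquad
\E\,[P_N-\tilde P]_r\lesssim N^{-1/2}r^{-k/2}+r_+^{\beta+1}/r .
\end{equation}
Indeed, the $n$th coefficient of $f-\tilde f$ is that of $f$ multiplied by a factor of size at most $\min\{1,u\}^J$, where $u=r_+^2\Lambda_n$. The square of this factor is at most $\min\{u^\beta,u^{\beta+1}\}$. This gives $\|f-\tilde f\|_2\lesssim r_+^\beta$ and $[P-\tilde P]_r\lesssim r_+^{\beta+1}/r$. Moreover, $P_N(\phi_n)$ has variance at most $\|f\|_\infty/N$, and Weyl's law gives $\sum_n(1+r^2\Lambda_n)^{-k}\lesssim r^{-k}$.

\begin{lemma}[Polynomial approximation of the denoiser]\label{lem:approx}
Let $\sigma\ge N^{-A}$. Suppose either that $\mu=\tilde P$, or that $\mu=P_N$ and $\sigma\ge r_+$. Then there is $g_t\in\cP_m$ with $\cn{g_t}\le C$ such that
\begin{enumerate}
\item[(a)] $\|g_t-D_t^\mu\|_{\mu,t}+\|\nabla g_t-\nabla D_t^\mu\|_{\mu,t}$ is negligible;
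\item[(b)] $|g_t(ty+\sigma z)-y|\le C\sigma R$ for all $y\in\mathrm{supp}\,\mu$ and $|z|\le R/4$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the set of points $ty+\sigma z$ appearing in (b). Write $D_t^\mu=u/w$, where
\[
w(x)=\E\,e^{-|x-tX|^2/2\sigma^2},\qquad u(x)=\E\,Xe^{-|x-tX|^2/2\sigma^2},\qquad X\sim\mu .
\]
A ball of radius $\sigma$ centered in the support has $\mu$-mass at least $N^{-C}=e^{-CR}$. Hence, on $S$,
\[
w\ge e^{-CR-(R/4+1)^2/2}\ge e^{-R^2/16}.
\]
For $x\in S$, Jensen's inequality gives
\[
\E\Big[\frac{|x-tX|^2}{2\sigma^2}\,\Big|\,X_t=x\Big]\le\log\frac1{w(x)}\le\frac{R^2}{16}.
\]
It follows that $t|D_t^\mu(ty+\sigma z)-y|\le\sigma R$. So $D_t^\mu$ satisfies (b) when $t\ge1/2$. When $t\le1/2$, it does so because $M$ is bounded.

It now suffices to find $g$ with $\sup_K|g|\le C$ that satisfies the hypothesis of Lemma~\ref{lem:poly}(b), and such that $g-D_t^\mu$ and its gradient are negligible on $S$. The resulting polynomial $g_t$ has $\cn{g_t}\le C$ and satisfies (b). It also satisfies (a), because the complement of $S$ has negligible probability, and both maps and their gradients are bounded by $N^C$.

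\emph{Case $\sigma\ge r_+$.} We regularize the denominator, as is common in empirical Bayes estimation \cite{jiang}. Take $g=u/(w+e^{-R^2})$. Splitting at $|z|=2R$ shows that
\[
|\nabla^je^{-|z|^2/2}|\le C_jR^j\big(e^{-|z|^2/2}+e^{-R^2}\big).
\]
Thus $|\nabla^ju|+|\nabla^jw|\le C_j(R/\sigma)^j(w+e^{-R^2})$. The quotient rule gives $|\nabla^jg|\le C_j(R/\sigma)^j$, and $R/\sigma\le N^{-\delta/2}m$. The difference $D_t^\mu-g=D_t^\mu e^{-R^2}/(w+e^{-R^2})$ and its gradient are negligible on $S$.

\emph{Case $\sigma<r_+$ and $\mu=\tilde P$.} Put $\eta=\sigma/t$ and
\[
G(x)=D_t^\mu(tx)=\frac{\int_My\,e^{-|x-y|^2/2\eta^2}\tilde f(y)\dif y}{\int_Me^{-|x-y|^2/2\eta^2}\tilde f(y)\dif y}.
\]
We claim that $|\nabla^jG|\le C_jr_+^{-j}$ on a fixed tubular neighborhood $U$ of $M$. Let $\pi$ be the nearest-point projection onto $M$. Work in one of finitely many patches with a smooth orthonormal tangent frame, and put $\Gamma(x,\xi)=\exp_{\pi(x)}\xi$ for small $\xi\in\R^k$. The function $|x-\Gamma(x,\xi)|^2-|x-\pi(x)|^2$ vanishes at $\xi=0$ together with its $\xi$-gradient. It therefore equals $\xi^\top H(x,\xi)\xi$ with $H$ smooth and symmetric. Since $H(x,0)=I$ on $M$, we have $H\succeq I/2$ for $|\xi|\le c$, if $U$ and $c$ are small.

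Multiply both integrals by $\eta^{-k}e^{|x-\pi(x)|^2/2\eta^2}$. Insert a fixed smooth cutoff in $\xi$, equal to one near zero, and substitute $\xi=\eta\zeta$. The main part of each integral becomes
\[
\int_{\R^k}e^{-\zeta^\top H(x,\eta\zeta)\zeta/2}\,\Omega(x,\eta\zeta)\dif\zeta,\qquad|\nabla_x^j\Omega|\le C_jr_+^{-j},
\]
so its $j$th derivatives are at most $C_jr_+^{-j}$. On the remaining part of $M$ we have $|x-y|^2-|x-\pi(x)|^2\ge c'>0$, after shrinking $U$. That part has $j$th derivatives at most $C_j\eta^{-k-2j}e^{-c'/2\eta^2}\le C_j$. The rescaled denominator is bounded below because $\tilde f\ge c$. This proves the claim.

Multiply $G$ by a fixed cutoff that is supported in $U$ and equal to one near $M$, and evaluate at $x/t$. The result is the required $g$. It equals $D_t^\mu$ near $S$, since $\eta R\to0$.
\end{proof}

\subsection{Generalization before the Terminal Time}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(i)]
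Work on $\cE$, and fix $t$ with $\sigma\ge N^{-A}$. Let $g=g_t$ be given by Lemma~\ref{lem:approx} for $\mu=\tilde P$. Put
\[
h=\hD_t-g,\qquad W^2=\|h\|_{\tilde P,t}^2+\lambda\sigma^2\cn h^2,\qquad\nu=P_N-\tilde P,\qquad r=\max\{\sigma,r_-\}.
\]
Since $\lambda\sigma^2\ge N^{-a-2A}$, we have $\cn h\le N^CW$. A term $N^{-\infty}\cn h$ is therefore a negligible multiple of $W$.

\emph{Step 1: the normal equation.} The optimality of $\hD_t$ in the direction $h$ reads
\[
\|h\|_{P_N,t}^2+\lambda\sigma^2\cn h^2=P_N(\psi)-\lambda\sigma^2\langle g,h\rangle_{\mathrm c},
\]
where
\[
\psi(y)=\E\big[(y-g(ty+\sigma Z))\cdot h(ty+\sigma Z)\big].
\]
Apply Lemma~\ref{lem:inverse}(b) to $y\mapsto h(ty+\sigma z)$ for each $|z|\le R/4$, and integrate in $z$. This shows that the left side of the normal equation is at least $cW^2$. By conditioning on $X_t$, with $X\sim\tilde P$,
\[
\tilde P(\psi)=\E\big[(D_t^{\tilde P}-g)(X_t)\cdot h(X_t)\big],
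\]
which is a negligible multiple of $W$. Also $\lambda\sigma^2|\langle g,h\rangle_{\mathrm c}|\lesssim\sigma\sqrt\lambda\,W$. Hence
\begin{equation}\label{eq:normal}
W^2\lesssim|\nu(\psi)|+\sigma\sqrt\lambda\,W .
\end{equation}

\emph{Step 2: regularity of $\psi$.} We show that
\begin{equation}\label{eq:psi}
\sum_{j=0}^kr^j\|\nabla_M^j\psi\|_2\lesssim\sigma RW .
\end{equation}
Write $\psi(y)$ as the integral of $(y-g(x))\cdot h(x)$ against the density of $\mathcal N(ty,\sigma^2I)$, and differentiate in $y\in\R^d$. With $g$ and $h$ evaluated at $ty+\sigma Z$, Lemma~\ref{lem:approx}(b) gives, for $y\in M$ and $j\le k$,
\[
\sigma^j|\nabla^j\psi(y)|\lesssim\E\big[(|y-g|+\sigma)(1+|Z|)^j|h|\big]\lesssim\sigma R\,(\E|h|^2)^{1/2}.
\]
This proves \eqref{eq:psi} when $\sigma\ge r_-$. It also proves $\|\psi\|_2\lesssim\sigma RW$ in all cases.

When $\sigma<r_-$, it suffices by Lemma~\ref{lem:inverse}(a) to check that $\psi$ is $\cn h$-tame. Split the integral with a fixed smooth cutoff in $x$, equal to one on the $1$-neighborhood of $\conv(M\cup\{0\})$ and supported in its $2$-neighborhood. In the inner part, differentiate with $Z$ held fixed and use Lemma~\ref{lem:poly}(a). In the outer part, differentiate with $x$ held fixed. There $|x-ty|\ge1$, so the $j$th derivatives are at most $C_j\sigma^{-j}e^{-1/4\sigma^2}N^C\cn h\le C_jN^C\cn h$. Thus \eqref{eq:psi} holds.

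\emph{Step 3: integration in time.} Combining \eqref{eq:dual}, \eqref{eq:normal} and \eqref{eq:psi} gives
\[
W\lesssim\sigma\big(R[\nu]_r+\sqrt\lambda\big).
\]
Write $\hD_t-D_t^{\tilde P}=h+(g-D_t^{\tilde P})$. Lemmas~\ref{lem:inverse}(c), \ref{lem:approx}(a) and \ref{lem:tv} show that, on $\cE$,
\[
\sup_{t\le1-N^{-A}}\TV(Q_t,p_t^{\tilde P})\lesssim\int_{N^{-A}}^1\Big(\frac1{r_-}+\frac R\sigma\Big)\big(R[\nu]_{\max\{\sigma,r_-\}}+\sqrt\lambda\big)\dif\sigma .
\]
Take expectations and use \eqref{eq:nu}. Over $\sigma\le r_-$, the first factor integrates to $O(R^2)$. Over $\sigma\ge r_-$, it is at most $2R/r_-$. There $\int_{r_-}^1\sigma^{-k/2}\dif\sigma\lesssim Rr_-^{1-k/2}$, because $k\ge2$. Since $m\sqrt\lambda\lesssim1/N$ and $\cE$ fails with negligible probability,
\begin{equation}\label{eq:main}
\begin{aligned}
\E\sup_{t\le1-N^{-A}}\TV(Q_t,p_t^{\tilde P})
&\lesssim R^3\Big(\frac{r_-^{-k/2}}{\sqrt N}+\frac{r_+^{\beta+1}}{r_-}+\frac{\sqrt\lambda}{r_-}\Big)\\
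&\lesssim N^{(k+\beta+3)\delta}\Big(\sqrt{m^k/N}+m^{-\beta}\Big).
\end{aligned}
\end{equation}
Finally, $\TV(p_t^{\tilde P},p_t^P)\le\TV(\tilde P,P)\lesssim r_+^\beta$. Choose $\delta$ with $(k+\beta+3)\delta<\gamma$.
\end{proof}

\subsection{The Terminal Phase}

A constant relative error in the normal contraction rate makes the integral in Lemma~\ref{lem:tv} diverge at $t=1$. The last stretch of time needs a different argument. \emph{In every estimate for the terminal phase, the exponents in the factors $N^C$ are independent of $A$.} We may therefore choose $A$ last.

The first lemma is a quantitative form of the small-noise expansion of a denoising loss \cite{alain}. Define the quadratic form
\[
\mathcal J(h)=\frac1N\sum_{i=1}^N|\nabla h(y^i)|^2+\lambda\cn h^2 .
\]
Call $g\in\cP_m$ an \emph{interpolant} if $g(y^i)=y^i$ for all $i$.

\begin{lemma}[The loss at small noise]\label{lem:small}
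If $g$ is an interpolant with $\cn g\le N^a$, then $\mathcal J(\hD_t)\le\mathcal J(g)+\sigma N^C$ for all $0<\sigma\le1/2$.
\end{lemma}

\begin{proof}
For $h\in\cP_m$, $y\in M$ and $z\in\R^d$, we have
\[
|h(ty+\sigma z)-h(ty)-\sigma\nabla h(y)z|\le\sigma^2N^C\cn h(1+|z|^2).
\]
This follows from Taylor's formula when $\sigma|z|\le1$, and from the global Lipschitz bound otherwise. Consequently $\mathcal L_t(h)^{1/2}$ differs by at most $\sigma N^C\cn h$ from
\[
\Big(\frac1N\sum_i\Big[\frac{|h(ty^i)-y^i|^2}{\sigma^2}+|\nabla h(y^i)|^2\Big]\Big)^{1/2}.
\]
With \eqref{eq:apriori}, this shows that the penalized loss of $\hD_t$ is at least $\mathcal J(\hD_t)-\sigma N^C$.

Now let $h\in\cP_m$ equal $g(x)+\sigma\nabla g(x)x$ on $K$. Then $\cn{h-g}\le\sigma N^C$. Since $ty^i=y^i-\sigma y^i$, we also have $|h(ty^i)-y^i|\le\sigma^2N^C$. The penalized loss of $h$ is therefore at most $\mathcal J(g)+\sigma N^C$. The minimality of $\hD_t$ finishes the proof.
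\end{proof}

Put $\sigma_1=N^{-A}$ and $t_1=1-\sigma_1$. In the time variable $s=\log(\sigma_1/\sigma)\in[0,\infty)$, the flow ODE after time $t_1$ becomes
\begin{equation}\label{eq:log}
x_s'=D_s(x_s)-x_s,\qquad D_s=\hD_{1-\sigma_1e^{-s}} .
\end{equation}
Let $\Phi_s$ be its flow. The next lemma is a nonautonomous version of the standard estimate near a normally attracting manifold.

\begin{lemma}[Convergence to the manifold]\label{lem:land}
Let $\Sigma$ be either $M$ or a single point, with tangent and normal projections $\Pi$ and $\Pi^\perp$. There are constants $c,C$, depending only on $M$ and $d$, with the following property. Let $B\ge1$ and $0<\epsilon\le c/B$. Suppose that for all $s\ge0$ we have $|\nabla^2D_s|\le B$ on the $1$-neighborhood of $\Sigma$, and that on $\Sigma$
\[
|D_s-\mathrm{id}|+|(\nabla D_s-I)\Pi|\le\epsilon e^{-s},\qquad|\nabla D_s\,\Pi^\perp|\le\tfrac18 .
\]
If $y\in\Sigma$ and $|x-y|\le\epsilon$, then $\Phi_\infty(x)=\lim_{s\to\infty}\Phi_s(x)$ exists, lies in $\Sigma$, and is within $C\epsilon$ of $y$. Moreover,
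\[
|\nabla\Phi_s(x)\xi-\xi|\le CB\epsilon\qquad\text{for all $s\ge0$ and all unit vectors $\xi\in T_y\Sigma$.}
\]
\end{lemma}

\begin{proof}
Let $x_s=\Phi_s(x)$, let $\pi_s$ be its nearest point on $\Sigma$, and put $\rho=|x_s-\pi_s|$. Expand $D_s-\mathrm{id}$ at $\pi_s$. As long as $x_s$ is in a tubular neighborhood and $B\rho\le3/8$, we have for almost every $s$
\[
\rho'\le\epsilon e^{-s}-\tfrac78\rho+B\rho^2\le\epsilon e^{-s}-\tfrac12\rho .
\]
Hence $\rho\le3\epsilon e^{-s/2}$, and for small $c$ the two conditions hold for all time. The same expansion gives $|x_s'|\le C\epsilon e^{-s/2}$. This proves the claims about the limit.

Put $\xi_s=\nabla\Phi_s(x)\xi$ and $\zeta_s=\Pi^\perp(\pi_s)\xi_s$. The derivative of $\Pi^\perp(\pi_s)$ in $s$ is $O(\epsilon e^{-s/2})$, and
\[
\nabla D_s(x_s)-I=(\nabla D_s(\pi_s)-I)\,\Pi^\perp(\pi_s)+O(B\epsilon e^{-s/2}).
\]
While $|\xi_s|\le2$, the variational equation therefore gives
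\[
|\zeta_s|'\le-\tfrac78|\zeta_s|+CB\epsilon e^{-s/2},\qquad|\xi_s'|\le\tfrac98|\zeta_s|+CB\epsilon e^{-s/2}.
\]
Since $|\pi_0-y|\le2\epsilon$, we have $|\zeta_0|\le C\epsilon$. The first inequality bounds $\int|\zeta_s|\dif s$ by $CB\epsilon$. The second then gives $|\xi_s-\xi|\le CB\epsilon$. For small $c$, this keeps $|\xi_s|<2$ for all $s$.
\end{proof}

\subsection{Exact Generalization on Algebraic Manifolds}

\begin{proof}[Proof of Theorem~\ref{thm:gen}(ii)]
Work on $\cE$. We verify the hypotheses of Lemma~\ref{lem:land} for all $\sigma\le\sigma_1$.

\emph{Step 1: the denoiser fixes $M$.} Let $q$ be a coordinate of the polynomial $\hD_t-\mathrm{id}$. The training set is $r_0$-dense in $M$, so Theorem~\ref{thm:blmt} gives
\[
\|q\|_\infty\le\max_i|q(y^i)|+C_Mmr_0\|q\|_\infty .
\]
Here $mr_0\to0$. Using \eqref{eq:fix}, and then Theorem~\ref{thm:blmt} once more, we obtain
\begin{equation}\label{eq:tangent}
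|\hD_t-\mathrm{id}|+|(\nabla\hD_t-I)\Pi|\le\sigma N^C\qquad\text{on }M .
\end{equation}

\emph{Step 2: the denoiser contracts normally.} On $M$, the matrix $G=\sum_l\nabla F_l\nabla F_l^\top$ has the normal space as its range. Its rank is constant, so its pseudoinverse $G^+$ is smooth. Extend the fields $b_l=-G^+\nabla F_l$ to smooth compactly supported fields on $\R^d$. They satisfy $\sum_lb_l\nabla F_l^\top=-\Pi^\perp$ on $M$. Let $\bar b_l$ be their polynomial approximations from Lemma~\ref{lem:poly}(b), and define $g\in\cP_m$ by
\[
g(x)=x+\sum_lF_l(x)\,\bar b_l(x)\qquad\text{on }K .
\]
Then $g$ fixes $M$ exactly, $\nabla g-\Pi$ is negligible on $M$, and $\cn g\le R^C$. Since $|\Pi|^2=k$, Lemma~\ref{lem:small} gives
\[
\mathcal J(\hD_t)\le k+\lambda R^C+\sigma N^C .
\]
On the other hand, \eqref{eq:tangent} shows that $|\nabla\hD_t|^2\ge k-\sigma N^C+|\nabla\hD_t\,\Pi^\perp|^2$ on $M$. Therefore
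\[
\max_i|\nabla\hD_t(y^i)\Pi^\perp(y^i)|^2\le N\lambda R^C+\sigma N^C .
\]
For large $A$, the right side tends to zero uniformly in $\sigma\le\sigma_1$. The function $\nabla\hD_t\,\Pi^\perp$ is $1$-tame, by \eqref{eq:apriori} and Lemma~\ref{lem:poly}(a). Lemma~\ref{lem:inverse}(b) then gives $|\nabla\hD_t\,\Pi^\perp|\le1/8$ on all of $M$.

\emph{Step 3: the terminal map nearly preserves the law.} For large $A$, Lemma~\ref{lem:land} applies with $B=N^C$ and $\epsilon=\sigma_1N^C$. For $|z|\le R/4$, define
\[
\Psi_z\colon M\to M,\qquad\Psi_z(y)=\Phi_\infty(t_1y+\sigma_1z).
\]
Integrate the derivative bound of that lemma along geodesics, and let $s\to\infty$. Geodesic and Euclidean distances are comparable on each component of $M$, and distinct components are a positive distance apart. Thus
\[
\sup_M|\Psi_z-\mathrm{id}|+\Lip(\Psi_z-\mathrm{id})\le\eta,\qquad\eta=\sigma_1N^C .
\]
Take $A$ so large that $m\eta\le1/N$. Then $\Psi_z$ is injective, and its inverse on its image is $(1-\eta)^{-1}$-Lipschitz. Since $\tilde f\ge c$ and $\Lip(\tilde f)\le Cm$, we have $\tilde f\le(1+Cm\eta)\,\tilde f\circ\Psi_z$. So for every Borel set $S\subset M$,
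\[
\tilde P(\Psi_z^{-1}S)\le(1+Cm\eta)(1-\eta)^{-k}\tilde P(S)\le(1+C/N)\tilde P(S).
\]
Averaging over $z$ gives $\TV\big((\Phi_\infty)_\#p_{t_1}^{\tilde P},\tilde P\big)\lesssim1/N$.

Extend $\Phi_\infty$ by the failure symbol where the limit does not exist. Then $Q_1=(\Phi_\infty)_\#Q_{t_1}$, and on $\cE$,
\[
\TV(Q_1,P)\le\TV(Q_{t_1},p_{t_1}^{\tilde P})+C/N+\TV(\tilde P,P).
\]
The result follows from \eqref{eq:main} and \eqref{eq:nu}.
\end{proof}

\subsection{Memorization above the Critical Degree}

\begin{proof}[Proof of Theorem~\ref{thm:mem}]
Increasing $A$ only strengthens the statement, so we take $A$ large. Call a training point \emph{isolated} if no other training point lies within distance $r_*$ of it. Let $\omega$ be the fraction of points that are not isolated. Since $f$ is bounded,
\[
\E\,\omega\lesssim Nr_*^k=N^{2\delta k}\,N/m^k,\qquad Nr_*^k\le N^{-2\delta k}.
\]
Put $\Theta=\omega+\lambda R^2$ and $e_t=\hD_t-D_t^{P_N}$. We use the orthogonal decomposition
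\begin{equation}\label{eq:pyth}
\mathcal L_t(h)=\mathcal L_t(D_t^{P_N})+\sigma^{-2}\|h-D_t^{P_N}\|_{P_N,t}^2 .
\end{equation}

\emph{Step 1: $\sigma\ge r_+$.} Compare $\hD_t$ with the map $g_t$ of Lemma~\ref{lem:approx} for $\mu=P_N$. By \eqref{eq:pyth}, we have $\|e_t\|_{P_N,t}\lesssim\sigma\sqrt\lambda$. Apply Lemma~\ref{lem:inverse}(c) to $\hD_t-g_t$. The integrand in Lemma~\ref{lem:tv} is then $\lesssim R\sqrt\lambda/r_-\lesssim N^{2\delta-1}$.

\emph{Step 2: $\sigma_1\le\sigma<r_+$.} Fix a smooth cutoff $\chi$, equal to one on $B(0,\frac14)$ and supported in $B(0,\frac12)$. Let
\[
G(x)=x+\sum_{y^i\text{ isolated}}\chi\Big(\frac{x-y^i}{r_*}\Big)(y^i-x).
\]
The terms of the sum have disjoint supports. On $B(y^i,r_*/4)$, the map $G$ is constant equal to $y^i$ if $y^i$ is isolated, and is the identity otherwise. Lemma~\ref{lem:poly}(b) applies to $x\mapsto G(x/t)$. Since $\sigma R/t\le r_*$, the resulting polynomial has penalized loss $\lesssim\Theta$. By \eqref{eq:pyth},
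\[
\mathcal L_t(D_t^{P_N})\le\mathcal L_t(\hD_t)\lesssim\Theta,\qquad\|e_t\|_{P_N,t}\lesssim\sigma\sqrt\Theta .
\]
We bound the two gradients in $\nabla e_t$ separately. For each $i$, apply Lemma~\ref{lem:inverse}(c) to $\hD_t-y^i$ and the point mass at $y^i$. Averaging the squares gives
\[
\|\nabla\hD_t\|_{P_N,t}\lesssim(\sigma/r_-+R)\sqrt\Theta\lesssim N^{2\delta}\sqrt\Theta .
\]
The Frobenius norm of a covariance matrix is at most its trace. So \eqref{eq:tweedie} gives
\[
\|\nabla D_t^{P_N}\|_{L^1(p_t^{P_N})}\le\mathcal L_t(D_t^{P_N})\lesssim\Theta\lesssim\sqrt\Theta .
\]
The integrand in Lemma~\ref{lem:tv} is thus $\lesssim N^{2\delta}\sqrt\Theta/\sigma$. Together with Step 1, this yields
\begin{equation}\label{eq:mem}
\E\sup_{t\le t_1}\TV(Q_t,p_t^{P_N})\lesssim N^{(k+3)\delta}\Big(\sqrt{N/m^k}+N^{-1}\Big).
\end{equation}

\emph{Step 3: stable interpolation.} For an integer $n$, let $\cE'$ be the event that all pairwise distances between training points are at least $N^{-n}$, and that each training point has fewer than $n$ others within distance $r_*$. It fails with probability at most $CN^{2-nk}+N(CNr_*^k)^n$. Fix $n$ so that this is $O(1/N)$, and work on $\cE'$. The functions
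\[
\ell_i(x)=\chi\Big(\frac{x-y^i}{r_*}\Big)\prod_{l\ne i,\ |y^l-y^i|\le r_*}\frac{\langle x-y^l,y^i-y^l\rangle}{|y^i-y^l|^2}
\]
satisfy $\ell_i(y^l)=\mathbf 1_{i=l}$ and $|\nabla^j\ell_i|\le C_jN^Cr_*^{-j}$. By Lemma~\ref{lem:poly}(b), they have polynomial approximations whose evaluation matrix is the identity plus a negligible matrix. Inverting this matrix shows that, for any $w_1,\dots,w_N\in\R^d$,
\begin{equation}\label{eq:interp}
\text{some $h\in\cP_m$ has $h(y^i)=w_i$ for all $i$, and $\cn h\le N^C\max_i|w_i|$.}
\end{equation}

\emph{Step 4: $\sigma\le\sigma_1$.} Let $g_0$ minimize $\mathcal J$ among interpolants. Approximate $G$ by Lemma~\ref{lem:poly}(b), and correct the negligible errors at the training points by \eqref{eq:interp}. This gives an interpolant, and shows that $\mathcal J(g_0)\lesssim\Theta$. In particular $\cn{g_0}\le N^a$.

By \eqref{eq:fix} and \eqref{eq:interp}, there is an interpolant $g'$ with $\cn{g'-\hD_t}\le\sigma N^C$. The interpolants form an affine space on which $g_0$ minimizes the quadratic form $\mathcal J$. Hence, by Lemma~\ref{lem:small},
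\[
\mathcal J(g'-g_0)=\mathcal J(g')-\mathcal J(g_0)\le\sigma N^C .
\]
For large $A$, it follows that $|\nabla\hD_t(y^i)-\nabla g_0(y^i)|\le1/16$ for all $i$ and all $\sigma\le\sigma_1$.

By Markov's inequality, all but a fraction $O(\Theta)$ of the indices have $|\nabla g_0(y^i)|\le1/16$. For each such index, Lemma~\ref{lem:land} applies with $\Sigma=\{y^i\}$, $B=N^C$ and $\epsilon=\sigma_1N^C$. It gives $\Phi_\infty(t_1y^i+\sigma_1z)=y^i$ for all $|z|\le R/4$. So on $\cE'$,
\[
\TV(Q_1,P_N)\le\TV(Q_{t_1},p_{t_1}^{P_N})+C\Theta .
\]
Take expectations, use \eqref{eq:mem}, and choose $\delta$ with $(k+3)\delta<\gamma$.
\end{proof}

\subsection{General Network Velocity Fields}

\begin{proof}[Proof of Theorem~\ref{thm:net}]
(i) Suppose that a trajectory converges to $x$. In the time variable of \eqref{eq:log}, its derivative converges to $D_\theta(x,1)-x$, which must therefore vanish. If $D_\theta(y^i,1)\ne y^i$, then continuity and Fatou's lemma give $\mathcal L_t(D_\theta(\cdot,t))\ge c'/(1-t)^2$ near $t=1$, for some $c'>0$. This is not integrable.

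(ii) We use the dimension theory of definable sets \cite[Chapter 4]{vdd}. The compact analytic manifold $M$ is definable. Fix $I\subset\{1,\dots,N\}$ and integers $0\le k_i\le k$ with $\sum_{i\in I}(k-k_i)>p$. Local dimension is definable in families, so the set
\[
\mathcal S=\Big\{\big(\theta,(z^i)_{i\in I}\big)\in\R^p\times M^I\colon z^i\in\cF_\theta\text{ and }\dim_{z^i}(\cF_\theta\cap M)=k_i\text{ for all }i\in I\Big\}
\]
is definable. The points at which a definable set has local dimension $k_i$ form a set of dimension at most $k_i$. Each fiber of $\mathcal S$ over $\theta$ thus has dimension at most $\sum_ik_i$, and
\[
\dim\mathcal S\le p+\sum_{i\in I}k_i<k|I| .
\]
The projection of $\mathcal S$ to $M^I$ has dimension less than $k|I|$, so it has zero volume. Almost surely it does not contain $(y^i)_{i\in I}$. There are finitely many choices of $I$ and $(k_i)$, and the theorem follows.
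\end{proof}

\end{document}
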